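# Short proofs of two theorems on bilevel knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara, Carvalho, Lodi, and Woeginger proved that three bilevel variants of the knapsack problem are $\Sigma_2^P$-complete, for integer variables and rational data encoded in binary. They also gave a polynomial time approximation scheme for the interdiction variant in which the follower's profits equal his weights. We give short, self-contained proofs of both theorems. All three hardness results are read off one linear equation that encodes a Boolean circuit. The approximation scheme rests on one observation: if the follower is given a little sand, then the subsets of large items yield only polynomially many sets of attainable loads. The leader can therefore treat these items by an exact dynamic program, without rounding them and without searching for the optimal value.

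**Key words.** bilevel programming, knapsack interdiction, polynomial hierarchy, approximation scheme, dynamic programming

**AMS subject classifications.** 90C27, 90C59, 90C60

## 1. Introduction

A bilevel problem is a game of two moves. A *leader* commits to a decision, and a *follower* answers by solving an optimization problem that depends on it. When the follower faces a knapsack problem, it is already hard to evaluate a single move of the leader. A hardness proof has to exploit this second layer of difficulty, and an approximation algorithm has to get around it.

**Earlier work on bilevel knapsack problems.** Caprara, Carvalho, Lodi, and Woeginger [4] studied three models: DeRi, due to Dempe and Richter [6]; MACH, due to Mansi et al. [16]; and DNeg, due to DeNegre [7]. Their paper has two main theorems. All three problems are $\Sigma_2^P$-complete [4, Theorem 3.1], and DNeg nevertheless has a polynomial time approximation scheme [4, Theorem 5.2].

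The hardness proofs in [4] start from the problem SUBSET-SUM-INTERVAL. Its own hardness is extracted from a reduction of Eggermont and Woeginger [8]; Bolte et al. [2, Appendix D] explain this step. For interdiction there are also later approaches. Grüne and Wulf [11] obtain hardness from a general metatheorem. Boggio Tomasaz et al. [1] reduce quantified satisfiability to a version with unit interdiction costs, in which profits and weights differ.

The approximation scheme in [4] performs a binary search on the optimal value and distinguishes three ranges for it. In the central range it splits the items into three sizes and subdivides the medium items into classes. It then compares an optimal solution with an "aligned" one by an exchange argument. Chen, Wu, and Zhang [5] give a scheme for arbitrary profits, which combines rounding classes with linear programming. Weninger [18] surveys the subject and gives a much simpler algorithm for arbitrary profits, with the weaker guarantee $2+\varepsilon$.

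**Our contributions.** We reprove both main theorems of [4] at full strength. Apart from the textbook dynamic program for the knapsack problem, the only result we assume is the $\Sigma_2^P$-completeness of quantified satisfiability.

For hardness, we write one equation per gate of a circuit, one for its output, and one counting equation. Their weighted sum serves all three variants. No intermediate problem is needed, and neither are items for negated literals or the padding items of [4]. The saving lies in this arrangement, as the individual tools are known:

- Merging equations digit by digit goes back at least to Karp [13].
- The linear description of a NAND gate appears, for instance, in Groth, Ostrovsky, and Sahai [10].
- Expressing a quantifier by an interval of target sums is the idea of [8].
- The magic item, and the use of dummy items with interdiction costs $1$ and $r+1$, come from [4].

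The larger simplification is in the approximation scheme. We summarize a set of large items by its subset sums, each thickened to a short interval. These summaries are the states of a dynamic program for the leader. They are updated exactly, so there is no error to track. The binary search, the item classes, the aligned solution, the exchange argument, and the approximate evaluation of the follower's problem all disappear. The number of candidates also drops from $n^{O(1/\varepsilon^3)}$ in [4] to $n^{O(1/\varepsilon^2)}$.

Separating large from small items is classical [12, 15], and [4] already treats the small items as a covering problem. Our summaries are close relatives of the sparse sets of subset sums used by Kellerer et al. [14] and by Bringmann and Nakos [3]. Those papers compress the sums of one given item set. The step added here is to count the summaries of *all* sets of large items that the leader might leave behind, and to optimize over them.

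**Organization of this paper.** Section 2 fixes the three models. Section 3 proves the completeness theorem, section 4 deals with approximation, and section 5 closes with some remarks.

## 2. Definitions and preliminaries

We use the models of [4]. All coefficients are nonnegative rationals in binary encoding. The leader sets $x$ and the follower sets $y$. All variables are 0-1, except for the integer capacity in DeRi. For a set $I$ of items we write $a(I)=\sum_{i\in I}a_i$, and likewise for other coefficients.

The follower breaks ties among his optimal reactions in favor of the leader in the *optimistic* scenario, and against the leader in the *pessimistic* scenario. The decision version of a problem asks whether the leader can achieve a given objective value or better. As in [4, 5, 18], an approximation algorithm outputs a move of the leader, which is valued under an optimal reaction.

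### 2.1. The variant DeRi

The leader chooses an integer capacity $x$ with $C\le x\le C'$. He maximizes $Ax+\sum_i a_iy_i$, where $y$ solves

$$\max\Big\{\sum_i b_iy_i \;:\; \sum_i b_iy_i\le x\Big\}. \tag{1}$$

### 2.2. The variant MACH

Each player owns some items, and the two share a knapsack of capacity $C$. The leader packs first. He maximizes $\sum_j a_jx_j+\sum_i a_i'y_i$, where $y$ solves

$$\max\Big\{\sum_i b_i'y_i \;:\; \sum_i c_i'y_i\le C-\sum_j c_jx_j\Big\}. \tag{2}$$

### 2.3. The variant DNeg

The leader removes items, subject to the budget constraint $\sum_i a_ix_i\le A$. He minimizes the weight that the follower can still pack, namely

$$\max\Big\{\sum_i b_iy_i \;:\; \sum_i b_iy_i\le B,\ \ y_i\le 1-x_i \text{ for all } i\Big\}. \tag{3}$$

Here the two scenarios coincide.

## 3. Hardness under binary encodings

**Theorem 3.1** (Caprara et al. [4]). *In both the optimistic and the pessimistic scenario, the decision versions of* (a) *DeRi,* (b) *MACH, and* (c) *DNeg are $\Sigma_2^P$-complete.*

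For membership, note that the leader achieves a given bound if and only if there exist a move $x$ and a feasible reaction $y$ such that the following hold for all feasible reactions $y'$:

- The pair $(x,y)$ meets the bound, and $y'$ is no better than $y$ for the follower.
- In the pessimistic scenario, $(x,y')$ also meets the bound whenever $y'$ ties with $y$ for the follower.

These conditions can be tested in polynomial time, so the problems lie in $\Sigma_2^P$.

For hardness we use the theorem of Stockmeyer [17] and Wrathall [19] that deciding $\exists u\,\forall v\,\varphi(u,v)$ for a Boolean formula $\varphi$ is $\Sigma_2^P$-complete. Computing $\neg\varphi$ with NAND gates turns this into the following problem.

> **Problem:** BLOCKING-INPUT
>
> **Instance:** A circuit $\Phi(u,v)$ of two-input NAND gates with one output gate, whose inputs are split into $u=(u_1,\dots,u_r)$ and $v$.
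>
> **Question:** Is there a *blocking* vector, that is, a vector $u\in\{0,1\}^r$ with $\Phi(u,v)=0$ for all $v$?

Take a 0-1 variable for every input and every gate of $\Phi$. Add a 0-1 slack variable $s_g$ for every gate $g$, and 0-1 dummy variables $d_1,\dots,d_r$. Consider the equations

$$p+q+2g+s_g=3\quad\text{for every gate } g \text{ with inputs } p,q, \tag{4a}$$

$$g=1\quad\text{for the output gate } g, \tag{4b}$$

$$u_1+\dots+u_r+d_1+\dots+d_r=r. \tag{4c}$$

A suitable $s_g$ exists in (4a) if and only if $p+q+2g\in\{2,3\}$, which means $g=1-pq$. Hence given values $u,v$ extend to a solution of (4a)–(4b) if and only if $\Phi(u,v)=1$.

Multiply the equations by $1,10,100,\dots$ in the order listed, and add them up. In every equation before the last, both sides lie between $0$ and $5$. No carries occur, so the sum has the same 0-1 solutions as the system.

We regard each variable as an *item*, whose weight $w_i$ is its coefficient in this sum. Let $W$ be the right-hand side of the sum. All these numbers are nonnegative integers computable in polynomial time. An item set $Y$ is *exact* if $w(Y)=W$, that is, if its incidence vector solves (4a)–(4c). The $2r$ items $u_j,d_j$ are the *control items*. We write $u(Y)\in\{0,1\}^r$ for the incidence vector of $Y$ on the items $u_1,\dots,u_r$. The system now says the following.

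- **(E1)** An exact set $Y$ contains precisely $r$ control items, and $u(Y)$ is not blocking.
- **(E2)** If $K$ is a set of $r$ control items and $u(K)$ is not blocking, then $K$ can be completed to an exact set with noncontrol items.

Every vector $u$ equals $u(K)$ for some set $K$ of $r$ control items, since we can fill up with dummies. This gives a third property.

- **(E3)** A vector $u$ is blocking if and only if no exact set $Y$ has $u(Y)=u$.

For DeRi and MACH we give the follower one further *magic item*, with weight and follower's profit $1/2$. It is worth $1$ to the leader, while all other items are worth $0$ to him. Suppose that the follower maximizes the packed weight, and that his capacity and all other weights are integers. If the other items can fill the capacity exactly, then no optimal packing contains the magic item. If they cannot, then every optimal packing contains it, because any packing without it has room for it. So in both scenarios, *the leader earns $0$ if the capacity can be filled exactly, and $1$ otherwise.*

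### 3.1. The reduction to DeRi

Let $b_i=2^rw_i$, but add $2^{j-1}$ to this weight for the item $u_j$. Include the magic item, and set $A=0$, $C=2^rW$, and $C'=2^rW+2^r-1$.

Write $\langle u\rangle=\sum_j 2^{j-1}u_j$, so that $0\le\langle u\rangle<2^r$. The leader's moves are the capacities $2^rW+\langle u\rangle$ with $u\in\{0,1\}^r$. A set $Y$ of nonmagic items weighs $2^rw(Y)+\langle u(Y)\rangle$. It therefore fills such a capacity if and only if $Y$ is exact and $u(Y)=u$. By (E3), the leader earns $1$ if $u$ is blocking, and $0$ otherwise. This proves Theorem 3.1(a).

### 3.2. The reduction to MACH

Keep the weights $w_i$ and set $C=W$. The leader owns $u_1,\dots,u_r$. The follower owns all other items, including the magic item, and his profits equal his weights. The leader's items fit together, because their total contribution to each equation in (4a)–(4c) is at most its right-hand side.

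After the move $u$, the follower can fill the knapsack if and only if some exact set $Y$ has $u(Y)=u$. By (E3), the leader again earns $1$ if $u$ is blocking, and $0$ otherwise. This proves Theorem 3.1(b).

### 3.3. The reduction to DNeg

Set $b_i=w_i$, $B=W$, and $A=r$. Control items cost $a_i=1$, and all other items cost $a_i=r+1$. Thus the leader can remove up to $r$ control items and nothing else. We show that he can achieve a value of at most $W-1$ if and only if a blocking vector exists.

(Proof of if.) Choose a set $K$ of $r$ control items with $u(K)$ blocking, and remove the other $r$ control items. By (E1), a surviving exact set $Y$ would contain all of $K$. Then $u(Y)=u(K)$ would be blocking, contrary to (E1).

(Proof of only if.) Suppose that no vector is blocking. Every move leaves at least $r$ control items. By (E2), the follower can complete any $r$ of them to a set of weight $W$. This proves Theorem 3.1(c). $\square$

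## 4. Approximability and inapproximability

The first two reductions also recover the negative result of [4].

**Corollary 4.1.** *Unless $\mathrm P=\mathrm{NP}$, neither DeRi nor MACH can be approximated within any finite factor in polynomial time.*

*Proof.* On the instances of sections 3.1 and 3.2, such an algorithm finds a blocking vector whenever one exists. For circuits without inputs $v$, its answer can be checked by evaluating the circuit. This decides whether $\neg\Phi$ is satisfiable. $\square$

**Theorem 4.2** (Caprara et al. [4], with a better time bound). *DNeg admits a polynomial time approximation scheme. More precisely, let $k\ge2$ be an integer and $\varepsilon=1/k$. For an instance with $n$ items and optimal value $\mathrm{OPT}$, a move of value at most $\mathrm{OPT}/(1-\varepsilon)$ can be found in time $(n+1)^{O(k^2)}$ times a polynomial in the input length.*

We describe a move by the set $R$ of items that *remain* for the follower. It is feasible if $a(R)\ge D$, where $D=\sum_i a_i-A$. Its value is

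$$F(R)=\max\{b(Y): Y\subseteq R,\ b(Y)\le B\}.$$

We assume $B>0$, as otherwise every move is optimal. An item is *large* if $b_i>\varepsilon B$, and *small* otherwise. Let $L$ and $S$ be the sets of large and small items. Fewer than $k$ large items fit into the follower's knapsack. In particular, $F(R)$ can be computed by enumeration when $R\subseteq L$.

### 4.1. How to handle the large items

Imagine that the follower also has sand of weight $\varepsilon B$, of which he may pack any portion. The *profile* of $R\subseteq L$ is the set of loads that he can then attain:

$$P(R)=[0,B]\cap\bigcup_{Y\subseteq R}\big[\,b(Y),\ b(Y)+\varepsilon B\,\big].$$

Two identities follow directly from this definition:

$$P(R\cup\{i\})=[0,B]\cap\big(P(R)\cup(P(R)+b_i)\big)\quad\text{for } i\in L\setminus R, \tag{5}$$

$$\max P(R)=\min\{B,\ F(R)+\varepsilon B\}. \tag{6}$$

We say that $R'$ *represents* $R$ if $P(R')=P(R)$ and $a(R')\ge a(R)$.

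**Lemma 4.3.** *Within the time bound of Theorem 4.2, one can compute a list of at most $(n+1)^{2k^2}$ subsets of $L$ that contains a representative of every subset of $L$.*

*Proof.* A profile is a union of disjoint closed intervals in $[0,B]$. All but the last have length at least $B/k$, so there are at most $k$ of them. Every left endpoint has the form $b(Y)$, and every right endpoint has the form $\min\{B,\,b(Y)+\varepsilon B\}$, for some $Y\subseteq L$ with $b(Y)\le B$. Such a set has fewer than $k$ items, which leaves at most $(n+1)^k$ choices per endpoint. Hence there are at most $(n+1)^{2k^2}$ profiles.

Start with the list $\{\emptyset\}$ and process the large items in turn. For item $i$, add $R\cup\{i\}$ for every listed set $R$, and compute its profile by (5). Then keep, for each profile, just one set of maximum $a$-value.

By induction, the list represents every set of processed items. Indeed, if $R'$ represents $R$ before item $i$ is processed, then $R'\cup\{i\}$ represents $R\cup\{i\}$ by (5). Moreover, a set is only ever discarded in favor of a set that represents it. $\square$

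### 4.2. How to handle the small items

Unless the follower can nearly fill his knapsack, the small items simply contribute their total weight.

**Lemma 4.4.** *Every item set $R$ satisfies $F(R)\le F(R\cap L)+b(R\cap S)$. Equality holds if $F(R)<(1-\varepsilon)B$.*

*Proof.* For the inequality, split a packing into its large and its small items. If $F(R)<(1-\varepsilon)B$, then every packing from $R$ has room for another small item. Hence all of $R\cap S$ can be added, one item at a time, to a best packing from $R\cap L$. $\square$

The choice of small items is thus a single-level covering problem. We recall its classical approximation scheme together with the usual proof.

**Lemma 4.5** (Gens and Levner [9]). *Given a demand $D'\le a(S)$, one can find a set $Z\subseteq S$ with $a(Z)\ge D'$ whose weight $b(Z)$ is at most $1+\varepsilon$ times the minimum. The running time is polynomial in $1/\varepsilon$ and the input length.*

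*Proof.* If the items of weight zero meet the demand, take them. Otherwise try each positive item weight $M$ as the largest weight in an optimal set. Discard the heavier items, and round the other weights up to multiples of $\varepsilon M/n$. Only $O(n^2/\varepsilon)$ rounded totals are possible, and the knapsack dynamic program finds a set of maximum $a$-value for each. This solves the rounded problem. For the correct $M$, rounding increases the optimum by at most $\varepsilon M$, and the optimum is at least $M$. Return the lightest of the solutions found. $\square$

### 4.3. The approximation scheme

The algorithm has three steps, all of which respect the claimed time bound.

1. Compute the list of Lemma 4.3.
2. For every listed set $R$ with $a(R)+a(S)\ge D$, apply Lemma 4.5 with demand $D-a(R)$ to get a set $Z_R\subseteq S$.
3. Among the feasible moves $R\cup Z_R$ so obtained, output one that minimizes $F(R)+b(Z_R)$.

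*Proof of Theorem 4.2.* Let $R^*$ be an optimal move, and let the listed set $R$ represent $R^*\cap L$. Then $a(R)+a(R^*\cap S)\ge a(R^*)\ge D$. So $R$ is considered in step 2, and $b(Z_R)\le(1+\varepsilon)\,b(R^*\cap S)$.

If $\mathrm{OPT}\ge(1-\varepsilon)B$, we are done, since no move has value above $B$. Otherwise $F(R^*\cap L)\le\mathrm{OPT}<(1-\varepsilon)B$. As $R$ and $R^*\cap L$ have the same profile, (6) gives $F(R)=F(R^*\cap L)$. By step 3 and the inequality in Lemma 4.4, the output has value at most

$$F(R)+b(Z_R)\ \le\ (1+\varepsilon)\big(F(R^*\cap L)+b(R^*\cap S)\big)\ =\ (1+\varepsilon)\,\mathrm{OPT}.$$

The last step is the equality case of Lemma 4.4. Since $1+\varepsilon\le1/(1-\varepsilon)$, the theorem follows. $\square$

## 5. Conclusions

One linear equation yields the $\Sigma_2^P$-completeness of DeRi, MACH, and DNeg. A dynamic program over profiles reduces the approximation of DNeg to an ordinary covering knapsack problem. We have not revisited the results of [4] on unary encodings, which are independent of these two theorems.

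Like the scheme in [4], ours uses the fact that the follower's profits in DNeg equal his weights. It would be interesting to find an equally short proof of the approximation scheme of Chen, Wu, and Zhang [5] for arbitrary profits.
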